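# Randomized λ-Policy Iteration for Generic Discrete-Time Linear Quadratic Regulation Without an Admissible Initial Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*— This article asks whether λ-policy iteration (λ-PI), run with one linear equation per step and no test on its iterates, can solve the discrete-time linear quadratic regulation (LQR) problem with positive definite weights without an admissible initial policy. For a constant parameter the answer is no. For every λ ∈ (0, 1] and every initial matrix, there is an open set of two-state plants on which no stabilizing gain is ever produced. The answer changes when λ is redrawn at each step, being zero with probability p ∈ (0, 1) and arcsine distributed otherwise. In every dimension, for each controllable plant with an invertible state matrix and distinct optimal closed-loop poles, this iteration converges almost surely to the stabilizing solution from almost every symmetric initial matrix. From any prescribed positive semidefinite matrix, it does so for almost every plant. If value iteration has asymptotic factor $s$, the new factor is at most $s(1+\sqrt{1-s})^{-2(1-p)}$. The limit $p\to0$ is optimal: no plant-independent periodic or stationary ergodic schedule in [0, 1] with the same global convergence has a smaller factor on scalar plants. The iteration can be run from noise-free off-policy data under a rank condition.**

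***Index Terms*— Algebraic Riccati equation (ARE), global convergence, off-policy reinforcement learning, policy iteration, random dynamical systems.**

## I. Introduction

Value iteration (VI) and policy iteration (PI) have complementary strengths for the LQR problem. VI converges from every positive semidefinite matrix, but it is slow when the optimal closed loop is lightly damped. PI converges quadratically, but it must start from a stabilizing, or admissible, gain [1], [2]. Such a gain is hard to supply for an unknown plant.

The λ-PI method of Bertsekas and Ioffe [3] interpolates between the two. Yang, Kiumarsi, Modares, and Xu [4] brought it to LQR in order to outpace VI without an admissible initial policy. They reduced each step to a linear matrix equation, the composite Bellman equation. Their convergence theorem assumes that the Riccati operator does not increase the initial matrix. This assumption already makes the first gain stabilizing. The composite equation, however, can be solved at almost every matrix, and the theorem does not say what then happens.

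Other methods change the algorithm. They modify the λ-PI recursion [5], adapt a discount factor [6], switch from VI to PI after a test [7], or bootstrap from a finite horizon [8]. Here the update of [4] is kept, and only the sequence of parameters is chosen, without looking at the plant or the iterates. The contributions are as follows.

1) Every constant $\lambda\in(0,1]$ fails on an open set of two-state plants, whichever initial matrix is prescribed (Theorem 1).
2) One random law for λ gives almost sure convergence for generic plants of every dimension, from almost every initial matrix. The asymptotic number of steps per digit is of the order of the square root of that of VI (Theorem 2).
3) The limiting rate of this family of laws cannot be improved on scalar plants by any periodic or stationary ergodic schedule that retains global convergence (Theorem 3).

Several ingredients have precedents. Random VI steps were inserted into λ-PI in [9] and [10] for contractive models. That theory does not cover an undiscounted problem with unstable policies. Sumi [11] showed that random relaxation removes the spurious attractors of Newton's method for polynomials in one complex variable. There any root is acceptable, whereas here one particular solution of a matrix equation must be selected. Arcsine step sizes accelerate gradient descent when curvature bounds are known [12], [13]. The law used here needs no such bounds. The description of VI by invariant subspaces is classical [2], [14], and Theorem 3 uses a Bernstein–Walsh argument [15].

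The rates below are asymptotic, and no bound on the transient is claimed. Methods that test their iterates, such as [7], fall outside Theorem 3 and can converge quadratically.

Section II defines the iteration. Section III contains the three theorems. Section IV gives the model-free form, Section V evaluates the rates, and Section VI concludes.

*Notations:* $\mathbb S$ is the space of real symmetric $n\times n$ matrices, and $d=n(n+1)/2$ is its dimension. The spectral radius is $\rho(\cdot)$. "Almost every" (a.e.) refers to Lebesgue measure, and "almost surely" (a.s.) refers to the random parameters. Positive constants $c$ and $C$ may change from line to line.

## II. Problem Formulation

Consider the system and stage cost
$$x_{k+1}=Ax_k+Bu_k,\qquad r(x,u)=x^\top Qx+u^\top Ru,$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and $Q,R\succ0$. The quadruple $(A,B,Q,R)$ is called a *plant*.

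### A. Bellman and Riccati Operators

*Definition 1:* For $P\in\mathbb S$ with $H_P=R+B^\top PB$ invertible, let
$$K_P=-H_P^{-1}B^\top PA,\qquad A_P=A+BK_P,\qquad G_P=BH_P^{-1}B^\top .$$
The Bellman and Riccati operators are
$$\mathcal B_K(M)=Q+K^\top RK+(A+BK)^\top M(A+BK),\qquad \mathcal R(P)=\mathcal B_{K_P}(P).$$

If $(A,B)$ is controllable, the ARE $P=\mathcal R(P)$ has a unique stabilizing solution $P^*$, and $P^*\succ0$ [2]. Write $A_*,G_*,H_*$ for its associated matrices. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $A_*$. The asymptotic factor of VI is
$$s=\rho(A_*)^2<1 .$$

*Assumption 1:* The pair $(A,B)$ is controllable, $A$ is invertible, and $\mu_1,\dots,\mu_n$ are distinct.

### B. The λ-PI Step

*Definition 2 [4]:* For $\lambda\in[0,1]$, $F_\lambda(P)$ is the solution $P'$ of the composite Bellman equation
$$P'=(1-\lambda)\mathcal B_{K_P}(P)+\lambda\mathcal B_{K_P}(P').\tag{1}$$
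The step is *defined* when $H_P$ is invertible and (1) has a unique solution.

Thus $F_0=\mathcal R$ is VI, $F_1$ is PI, and $F_\lambda(P)$ is rational in $(P,\lambda)$.

*Remark 1:* If $\lambda\rho(A_P)^2<1$, the solution of (1) is a geometrically weighted sum of Bellman iterates. This inequality is not imposed here. The iterates may be indefinite and the gains may be destabilizing.

### C. Recentered Form of the Iteration

*Lemma 1 (Recentering):* Let $H_{\hat P}$ be invertible and let $F_\lambda(P)$ be defined. Put $E=P-\hat P$ and $E'=F_\lambda(P)-\hat P$. Then $A_P=(I+G_{\hat P}E)^{-1}A_{\hat P}$ and
$$E'-\lambda A_P^\top E'A_P=\mathcal R(\hat P)-\hat P+A_P^\top\big[(1-\lambda)E+EG_{\hat P}E\big]A_P.\tag{2}$$
In particular, if $\hat P$ solves the ARE and $\lambda=0$, then
$$E'=A_{\hat P}^\top E(I+G_{\hat P}E)^{-1}A_{\hat P}=A_{\hat P}^\top EA_P.\tag{3}$$

*Proof:* Completing the square gives
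$$\mathcal B_K(\hat P+M)=\mathcal R(\hat P)+(K-K_{\hat P})^\top H_{\hat P}(K-K_{\hat P})+(A+BK)^\top M(A+BK).$$
The identity $RK_P+B^\top PA_P=0$ can be written as $K_P-K_{\hat P}=-H_{\hat P}^{-1}B^\top EA_P$. Multiplication by $B$ gives the formula for $A_P$. The inverse exists because $\det H_P=\det H_{\hat P}\det(I+G_{\hat P}E)$. Substitution into (1) gives (2). ■

*Lemma 2 (Antistabilizing Solution):* Under Assumption 1, let $W\succ0$ solve $W=G_*+A_*WA_*^\top$. Put $P^-=P^*-W^{-1}$ and $\Delta(P)=P-P^-$.

1) $P^-$ solves the ARE, $P^-\prec0$, $H_{P^-}\succ0$, and $\bar A:=A_{P^-}=WA_*^{-\top}W^{-1}$.
2) Let $N=\bar A^{-1}$. If $\Delta(P)$ is invertible and $\mathcal R(P)$ is defined, then
$$\Delta(\mathcal R(P))^{-1}-W=N\big(\Delta(P)^{-1}-W\big)N^\top.\tag{4}$$

*Proof:* Lemma 1 with $\hat P=0$ shows that every $A_P$ is invertible. Hence $W-G_*\succ0$, and a Schur complement gives $H_{P^-}=H_*-B^\top W^{-1}B\succ0$. Lemma 1 with $\hat P=P^*$ and $E=-W^{-1}$ gives the formula for $\bar A$, and (3) gives $E'=E$. All eigenvalues of $\bar A$ lie outside the unit disk and $P^--\bar A^\top P^-\bar A\succ0$, so $P^-\prec0$.

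Write $\bar G=G_{P^-}\succeq0$. Equation (3) at $\hat P=P^-$ yields $\Delta(\mathcal R(P))^{-1}=N(\Delta(P)^{-1}+\bar G)N^\top$. Subtracting the same identity for $P=P^*$ gives (4). ■

## III. Randomized λ-PI Algorithm: Theoretical Discussion

### A. Failure of Every Constant Parameter

*Theorem 1 (Robust Nonconvergence):* Let $n=m=2$, $\lambda\in(0,1]$, and $\bar P\in\mathbb S$. There are a nonempty open set of plants and a neighborhood of $\bar P$ with the following property. For each of these plants and each $P_0$ in the neighborhood, the sequence $P_{i+1}=F_\lambda(P_i)$ is defined and bounded, and $\rho(A_{P_i})>1$ for all $i$.

*Proof:* It suffices to find one plant and a compact set $\mathcal D$ such that $F_\lambda$ maps $\mathcal D\cup\{0\}$ into the interior of $\mathcal D$, with $\rho(A_P)>1$ on $\mathcal D\cup\{0\}$. These properties survive small changes of the plant and of the initial point. The iteration commutes with a common scaling of $(Q,R,P)$, so the neighborhood of $0$ can then be enlarged to contain $\bar P$.

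Take $B=Q=R=I$ and
$$A=\begin{bmatrix}\alpha&-b\\ b&\alpha\end{bmatrix},$$
with $b$ fixed and $\alpha$ large. If $\lambda=1$, take $b=0$. By (2) with $\hat P=0$, $F_1(P)\to-P^2$ uniformly on $\mathcal D=\{\|P\|_2\le1/4\}$ as $\alpha\to\infty$. Since $A_P=\alpha(I+P)^{-1}$, this case is settled.

Now let $\lambda<1$. Put $Y=I+P$ and $Y'=I+F_\lambda(P)$. Equation (2) with $\hat P=0$ is equivalent to
$$Y'=2I+A^\top SA,\qquad YSY=Y^2-(1+\lambda)Y+\lambda Y'.\tag{5}$$
Since $A$ commutes with rotations, we may assume $Y=\operatorname{diag}(\tau,y)$, where $y=\ell\alpha^2$. Write $S_{11}=\sigma_1/\alpha^2$, $S_{12}=\sigma_2/\alpha$, and $S_{22}=\sigma_3$. Then
$$\begin{aligned}
Y'_{11}&=2+\sigma_1+2b\sigma_2+b^2\sigma_3,\\
Y'_{12}/\alpha&=\sigma_2+b\sigma_3-(b\sigma_1+b^2\sigma_2)/\alpha^2,\\
Y'_{22}/\alpha^2&=\sigma_3+(2-2b\sigma_2+b^2\sigma_1/\alpha^2)/\alpha^2 .
\end{aligned}$$
Let $\alpha\to\infty$ and $y/\alpha\to\infty$, with $\tau>0$ and $\ell$ bounded and $\tau\ell$ bounded away from $\lambda$. The three scalar equations in (5) tend to the nonsingular linear system
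$$\lambda Y'_{11}=\tau(1+\lambda-\tau),\qquad \tau\ell\sigma_2=\lambda(\sigma_2+b\sigma_3),\qquad \sigma_3=1.$$
Thus the step is defined for large $\alpha$. The trace and determinant of $Y'$ show that its eigenvalues are $\alpha^2(1+o(1))$ and $f(\tau,\ell)+o(1)$, uniformly, where
$$f(\tau,\ell)=\frac{\tau(1+\lambda-\tau)}{\lambda}-b^2\Big(\frac{\tau\ell}{\tau\ell-\lambda}\Big)^2.\tag{6}$$

Any $\tau_*\in(\lambda,1)$ becomes a fixed point of $f(\cdot,1)$ if $b^2=(1-\tau_*)(\tau_*-\lambda)^2/(\lambda\tau_*)$. The derivative there is
$$\frac{1+\lambda-2\tau_*}{\lambda}+\frac{2(1-\tau_*)}{\tau_*-\lambda}.$$
This tends to $+\infty$ as $\tau_*\downarrow\lambda$ and is negative at $\tau_*=1$. Choose $\tau_*$ so that it vanishes.

Let $\mathcal D$ consist of all $P$ for which the eigenvalues $\tau$ and $\ell\alpha^2$ of $I+P$ satisfy $|\tau-\tau_*|\le\varepsilon$ and $|\ell-1|\le\varepsilon'$. Choose $\varepsilon$ small, then $\varepsilon'$ small, and then $\alpha$ large. By (6), $F_\lambda$ maps $\mathcal D$ into its interior.

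Next choose $\tau_0\in(1,1+\lambda)$ with $f(\tau_0,0)=\tau_*$, and put $\hat P=\operatorname{diag}(\tau_0,\alpha^{3/2})-I$. For large $\alpha$, $F_\lambda(\hat P)$ is interior to $\mathcal D$. On $\mathcal D\cup\{\hat P\}$ we have $\operatorname{tr}A_P=\alpha\operatorname{tr}Y^{-1}>2$, so $\rho(A_P)>1$. Moreover,
$$\mathcal R(\hat P)-\hat P\succeq\big(\alpha^2(1-1/\tau_0)-\alpha^{3/2}\big)I\succ0 .$$
Hence $(A_{\hat P},I,\mathcal R(\hat P)-\hat P,I+\hat P)$ is a plant. By Lemma 1, its iteration is the one above translated by $-\hat P$, with the same closed-loop matrices. This plant and the set $\mathcal D-\hat P$ have the required properties. ■

*Remark 2:* For $b=0$, the map (6) is a rescaled logistic map with parameter $1+1/\lambda$. The small rotation in $A$ lowers its graph and creates an attractor, however close $\lambda$ is to zero.

### B. Global Convergence With a Random Parameter

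**Algorithm 1** Randomized λ-PI

1. Fix $p\in(0,1)$ and $P_0\in\mathbb S$. Set $i=0$.
2. Independently of the past, set $\lambda_i=0$ with probability $p$. Otherwise set $\lambda_i=\cos^2(\phi_i/2)$, with $\phi_i$ uniform on $[0,2\pi]$.
3. Compute $P_{i+1}=F_{\lambda_i}(P_i)$, increase $i$, and return to Step 2.

The nonzero values of $\lambda_i$ have the arcsine density $1/(\pi\sqrt{\lambda(1-\lambda)})$. Define
$$\gamma_p(s)=\frac{s}{(1+\sqrt{1-s})^{2(1-p)}}.$$

*Theorem 2 (Convergence of Randomized λ-PI):* Fix any dimensions $n,m$ and any $p\in(0,1)$. Almost surely, all steps of Algorithm 1 are defined and
$$\limsup_{i\to\infty}\|P_i-P^*\|^{1/i}\le\gamma_p(s)<s\tag{7}$$
in each of the following cases.

1) The plant satisfies Assumption 1, and $P_0$ lies outside a null subset of $\mathbb S$ depending on the plant.
2) $P_0\succeq0$ is prescribed, and the plant lies outside a null set depending on $P_0$.

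The proof uses three lemmas. The first evaluates the mean growth rate of the multipliers of the linearized iteration. For complex $t\ne0$, let
$$m_t(\lambda)=\frac{1-\lambda}{t-\lambda},\qquad \kappa(t)=\mathbb E\log|m_t(\lambda_0)|,\qquad J(z)=\frac{2+z+z^{-1}}4 .$$

*Lemma 3 (Mean Multiplier):* One has $\kappa(t)>0$ for $t\in(0,1)$, and $e^{\kappa(1/s)}=\gamma_p(s)$.

*Proof:* For $\lambda=\cos^2(\phi/2)=J(e^{\mathrm i\phi})$,
$$4z\,(J(z)-\lambda)=(z-e^{\mathrm i\phi})(z-e^{-\mathrm i\phi}).\tag{8}$$
If $0<|z|\le1$, the logarithm of the modulus of the right side has mean zero over $\phi$. For $t=J(z)$, it follows that
$$\kappa(t)=-p\log|t|+(1-p)\log|z|.$$
For $t\in(0,1)$ we have $|z|=1$. For $t=1/s$ we have $z=\gamma_0(s)$. ■

In the next two lemmas, Assumption 1 holds and $P^\circ$ is an ARE solution. We assume that $\Delta(P^\circ)\succeq0$ and that $\mathcal K=\ker\Delta(P^\circ)$ is $\bar A$-invariant. Write $A^\circ=A_{P^\circ}$, $G^\circ=G_{P^\circ}$, $E=P-P^\circ$, and $E'=F_\lambda(P)-P^\circ$.

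*Lemma 4 (Stable Coordinates):* There is an index set $\mathcal I$ such that $A^\circ$ has the simple eigenvalues $1/\mu_j$ for $j\in\mathcal I$ and $\mu_j$ for $j\notin\mathcal I$. Its eigenvectors $v_j$ with $j\in\mathcal I$ span the complexification of $\mathcal K$. Put
$$E_{jl}=v_j^\top Ev_l,\qquad \|E\|=\max_{j,l}|E_{jl}|.$$
If $E$ is small, $j,l\notin\mathcal I$, and the step is defined, then, uniformly in $\lambda\in[0,1]$,
$$|E'_{jl}|\le m_{1/s}(\lambda)\|E\|+C\|E\|\big(\|E\|+\|E'\|\big),\qquad 0\le m_{1/s}(\lambda)\le s.\tag{9}$$

*Proof:* The matrix $A^\circ=(I+\bar G\Delta(P^\circ))^{-1}\bar A$ agrees with $\bar A$ on $\mathcal K$. By (3), $\Delta(P^\circ)=\bar A^\top\Delta(P^\circ)A^\circ$. Thus the maps induced by $A^\circ$ and $\bar A$ on $\mathbb R^n/\mathcal K$ have reciprocal eigenvalues. Lemma 2 now gives the spectral claims.

Because the eigenvalues are simple, $A_P$ has eigenvectors $w_j=v_j+O(\|E\|)$. For $j,l\notin\mathcal I$, (2) gives
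$$(t-\lambda)\,w_j^\top E'w_l=w_j^\top[(1-\lambda)E+EG^\circ E]w_l,$$
where $1/t$ is the product of the two corresponding eigenvalues of $A_P$. Since $|t|\ge1/s-C\|E\|$, (9) follows. ■

*Lemma 5 (Escape From a Nonstabilizing Solution):* Suppose $\mathcal K\neq\{0\}$. There is $L>1$ with the following property. For all small $\delta>0$ and a.e. $P_0$ with $\|P_0-P^\circ\|\le\delta$, Algorithm 1 reaches the compact set
$$\mathcal C_\delta=\Big\{P^\circ+E:\ \|E\|\le L\delta,\ \max_{j\in\mathcal I,\,l}|E_{jl}|\ge\delta\Big\}$$
with probability at least $1/2$.

*Proof:* The proof is given in the Appendix. ■

*Proof of Theorem 2, Case 1):*

*Step 1: Local convergence and rate.* Near $P^*$, every step is defined because $A_P$ is stable. Lemma 4 with $\mathcal I=\emptyset$ gives
$$\|E'\|\le\big(m_{1/s}(\lambda)+C\|E\|\big)\|E\|.$$
Thus a neighborhood of $P^*$ is attracted to $P^*$ under every parameter sequence. Along a convergent orbit, the factor is eventually at most $m_{1/s}(\lambda_i)+\varepsilon$. Apply the strong law of large numbers and let $\varepsilon\downarrow0$. Lemma 3 then gives (7). It remains to prove convergence.

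*Step 2: Reduction to a uniform chance of success.* For $\lambda<1$, the derivative of $F_\lambda$ at $P^*$ has the nonzero eigenvalues $m_{1/(\mu_j\mu_l)}(\lambda)$. Being rational, $F_\lambda$ is therefore a local diffeomorphism outside a null set. Hence preimages of null sets are null. By Fubini's theorem, for a.e. $P_0$ the orbit is a.s. defined forever and avoids any given null set.

Let $h(P)$ be the probability that the orbit from $P$ is defined forever and converges to $P^*$. By Lévy's zero–one law, $h(P_i)$ converges a.s. to the indicator of this event. It therefore suffices to show that $\operatorname{ess\,inf}h>0$.

Let $h_*(P)$ be the limit of the essential infima of $h$ over balls shrinking to $P$. This function is lower semicontinuous, and $h\ge h_*$ a.e. Call $P$ *bad* if $h_*(P)=0$. The bad set is closed, and it does not contain $P^*$.

If $P$ is bad, $\lambda\in(0,1)$, and $F_\lambda(P)$ is defined, then $F_\lambda(P)$ is bad. Otherwise $h\ge c$ a.e. near $F_\lambda(P)$. An interval of parameters, which has positive probability, would send a neighborhood of $P$ there. This would give $h_*(P)>0$.

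*Step 3: Semidefinite bad points.* Consider a sequence $P^{(q)}$ with $h(P^{(q)})\to0$. Choose it in the full-measure set on which $\Delta$ is invertible, all VI iterates are defined, and $h\ge h_*$ at all VI iterates. Such a sequence exists if $\operatorname{ess\,inf}h=0$. It can also be chosen to converge to any given bad point.

Pass to a subsequence and separate the bounded and unbounded eigenvalues of $\Delta(P^{(q)})^{-1}$:
$$\Delta(P^{(q)})^{-1}=X_q+U_q\Lambda_qU_q^\top,\qquad X_q\to X,\quad U_q\to U,\quad\Lambda_q^{-1}\to0 .$$
Here $U$ has orthonormal columns, possibly none. If $P^{(q)}\to P$, then $\operatorname{range}U=\ker\Delta(P)$.

Put $M_j=W+N^j(X-W)(N^j)^\top$ and $V_j=N^jU$. Since $N$ is stable, $M_j\to W$. Fix $j$ large enough that $M_j\succ0$. By (4) and the matrix inversion lemma,
$$\lim_{q\to\infty}\Delta(\mathcal R^j(P^{(q)}))=M_j^{-1}-M_j^{-1}V_j\big(V_j^\top M_j^{-1}V_j\big)^{-1}V_j^\top M_j^{-1}=:\Delta_j.\tag{10}$$
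This matrix is positive semidefinite, with kernel $\operatorname{range}V_j$. A run of $j$ VI steps has probability $p^j$, so $h(\mathcal R^j(P^{(q)}))\le p^{-j}h(P^{(q)})\to0$. By lower semicontinuity, $P^-+\Delta_j$ is bad.

Suppose from now on that $\operatorname{ess\,inf}h=0$. Then bad points exist. Let $n_0$ be the least value of $\dim\ker\Delta(P)$ over all bad points. By (10), this value is attained at a bad point with $\Delta(P)\succeq0$.

*Step 4: Minimal kernels are invariant.* Let $P$ be any bad point with $\Delta=\Delta(P)\succeq0$ and with $\mathcal K=\ker\Delta$ of dimension $n_0$. Then $H_P\succeq H_{P^-}\succ0$. For small $\lambda>0$, (2) gives
$$\Delta(F_\lambda(P))=\sum_{j\ge1}\lambda^{j-1}(A_P^j)^\top\big[(1-\lambda)\Delta+\Delta\bar G\Delta\big]A_P^j .$$
The kernel of this sum is $\bigcap_{j\ge1}A_P^{-j}\mathcal K$. Since $F_\lambda(P)$ is bad, the kernel has dimension at least $n_0$. This forces $A_P\mathcal K=\mathcal K$. The identity $\bar A=(I+\bar G\Delta)A_P$ then gives $\bar A\mathcal K=\mathcal K$.

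Apply (10) to a sequence converging to this $P$. Now $\operatorname{range}V_j=\mathcal K$ for every $j$, and (10) depends on $V_j$ only through its range. Hence $\Delta_j$ converges to a matrix $\Delta^\circ\succeq0$ with kernel $\mathcal K$.

The map $\mathcal R$ preserves the set $\{P\succeq P^-\}$ and is continuous at its points. Thus $P^-+\Delta_j=\mathcal R^j(P)$, and the limit $P^\circ=P^-+\Delta^\circ$ solves the ARE. It is bad because the bad set is closed. If $n_0=0$, then $\Delta^\circ=W^{-1}$ and $P^\circ=P^*$, which is impossible. So $n_0\ge1$.

*Step 5: Contradiction.* For small $\delta$, the set $\mathcal C_\delta$ contains a bad point $\tilde P$. Otherwise, compactness gives $h\ge c$ a.e. on $\mathcal C_\delta$. Lemma 5 and the strong Markov property would then give $h\ge c/2$ a.e. near the bad point $P^\circ$.

For small $\delta$, the matrix $\Delta(\tilde P)$ has at least $n-n_0$ positive eigenvalues. By minimality of $n_0$, all its other eigenvalues vanish. Step 4 shows that its kernel is $\bar A$-invariant. This kernel tends to $\mathcal K$ as $\delta\to0$.

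Since $\bar A$ has distinct eigenvalues, it has only finitely many invariant subspaces. The kernel therefore equals $\mathcal K$ for small $\delta$. Then $\tilde P-P^\circ$ annihilates $v_j$ for every $j\in\mathcal I$, contrary to $\tilde P\in\mathcal C_\delta$. ■

Case 2) is reduced to Case 1) in the Appendix.

### C. Optimality of the Convergence Rate

Parameters near one speed up convergence to $P^*$, but they also tend to make $P^-$ attracting. The next theorem gives the exact limit of this tradeoff.

*Theorem 3 (Rate Limit):* Let $\{\lambda_i\}\subset[0,1]$ be periodic, or stationary and ergodic, and independent of the plant and of $P_0$. Suppose that for a.e. scalar plant, $P_i\to P^*$ a.s. from a.e. $P_0$. Alternatively, suppose this holds from $P_0=0$. Then, for every scalar plant with $AB\ne0$, almost surely every orbit that converges to $P^*$ without reaching it satisfies
$$\lim_{i\to\infty}|P_i-P^*|^{1/i}\ge\gamma_0(s)=\frac{s}{(1+\sqrt{1-s})^2}.$$

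*Proof:* Let $\nu$ be the marginal law of $\lambda_i$, or its empirical law over one period. Put $\Upsilon(t)=\int\log|t-\lambda|\,\nu(d\lambda)$, which is finite for a.e. $t$. At a scalar ARE solution $P^\circ$, set $t=(A^\circ)^{-2}$ and $e_i=G^\circ(P_i-P^\circ)$. Then (2) reads
$$e_{i+1}=e_i\,\frac{1-\lambda_i+e_i}{t(1+e_i)^2-\lambda_i}.\tag{11}$$
Here $t=s$ at $P^-$ and $t=1/s$ at $P^*$.

First, we show that
$$\Upsilon(t)\le\Upsilon(1)\quad\text{for a.e. }t\in(0,1).\tag{12}$$
Suppose $\Upsilon(t)>\Upsilon(1)$. For small $\xi>0$, the quantities
$$a_i=(1+\xi)\,\frac{1-\lambda_i+\xi}{|t-\lambda_i|}$$
have a negative mean logarithm. By the ergodic theorem, their products decay exponentially a.s., while $\log|t-\lambda_i|=o(i)$.

If $|e_0|$ is below a positive random threshold, induction in (11) therefore gives, for all $i$,
$$|e_i|\le\xi,\qquad |t(1+e_i)^2-\lambda_i|\ge\frac{|t-\lambda_i|}{1+\xi},\qquad |e_{i+1}|\le a_i|e_i|.$$
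So, for a plant with $s=t$, the solution $P^-$ attracts an interval with positive probability.

For small $\varepsilon>0$, the formulas
$$A=(1-\varepsilon B^2/R)\,t^{-1/2},\qquad Q=\varepsilon\,(At^{-1/2}-1)$$
define a plant with $s=t$ and $P^-=-\varepsilon$. The variables $(t,\varepsilon,B,R)$ are smooth coordinates on an open set of plants. For small $\varepsilon$, the attracted interval contains $P_0=0$. By Fubini's theorem, failure of (12) contradicts either hypothesis. In particular, $\Upsilon(1)$ is finite.

Second, (8) shows that for each $\lambda\in[0,1]$, the function $\log|z(J(z)-\lambda)|$ on the unit disk is the Poisson integral of its boundary values. Evaluate it at $z=\gamma_0(s)$ and integrate against $\nu$. The map $J$ sends the unit circle onto $[0,1]$, so (12) gives
$$\log\gamma_0(s)+\Upsilon(1/s)\le\Upsilon(1).\tag{13}$$

Finally, an orbit converging to $P^*$ does so geometrically by (11), while $\log(1-\lambda_i)=o(i)$ a.s. Hence $e_{i+1}/e_i=(1+o(1))\,m_{1/s}(\lambda_i)$. The ergodic theorem gives $|e_i|^{1/i}\to e^{\Upsilon(1)-\Upsilon(1/s)}$. By (13), this limit is at least $\gamma_0(s)$. ■

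*Remark 3:* For each parameter sequence, only countably many scalar initial values reach $P^*$ exactly. Since $\log\gamma_p(s)\le(1-p)\log\gamma_0(s)$, Algorithm 1 attains at least the fraction $1-p$ of the optimal exponent, simultaneously for all $s$.

## IV. Randomized λ-PI Algorithm: Implementation Discussion

The intermediate gains need not be applied to the plant. Collect one batch of exact transitions $(x_k,u_k,x_{k+1})$ under any behavior policy, with any probing signal included in the recorded input. Put $z_k=(x_k,u_k)$. The following is the usual state–input regression [16], applied to (1).

**Algorithm 2** Model-Free Off-Policy Randomized λ-PI

1. Find the symmetric $\Psi_0$ satisfying $z_k^\top\Psi_0z_k=x_{k+1}^\top P_0x_{k+1}$ for all $k$. Set $i=0$.
2. From the blocks of $\Psi_i$, set $K_{i+1}=-(R+\Psi_i^{uu})^{-1}\Psi_i^{ux}$. Put $\zeta_k=(x_{k+1},K_{i+1}x_{k+1})$.
3. Draw $\lambda_i$ as in Algorithm 1. Find the symmetric $\Psi_{i+1}$ satisfying, for all $k$,
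$$z_k^\top\Psi_{i+1}z_k-\lambda_i\zeta_k^\top\Psi_{i+1}\zeta_k=r(\zeta_k)+(1-\lambda_i)\zeta_k^\top\Psi_i\zeta_k.\tag{14}$$
4. Increase $i$ and return to Step 2.

*Corollary 1:* Suppose the matrices $z_kz_k^\top$ span the symmetric matrices of order $n+m$. In either case of Theorem 2, Algorithm 2 is a.s. defined at every step, and $K_i\to K_{P^*}$ with asymptotic factor at most $\gamma_p(s)$.

*Proof:* Let $\Theta=[A\ \ B]$. The rank condition gives $\Psi_0=\Theta^\top P_0\Theta$. Assume $\Psi_i=\Theta^\top P_i\Theta$, so that $K:=K_{i+1}=K_{P_i}$. By the rank condition, (14) says that $\Psi_{i+1}=\Theta^\top P'\Theta$, where
$$P'=Q+K^\top RK+\begin{bmatrix}I\\K\end{bmatrix}^\top\big(\lambda_i\Psi_{i+1}+(1-\lambda_i)\Psi_i\big)\begin{bmatrix}I\\K\end{bmatrix}.$$
These two relations put the solutions of (14) in bijection with those of (1). Induction and Theorem 2 give the claim. ■

## V. Numerical Illustration

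The table lists the asymptotic number of steps per decimal digit, $\log10/\log(1/\gamma)$, for each convergence factor $\gamma$. The entries are evaluations of the formulas above, not simulation results.

| $s$ | VI | Algorithm 1, $p=0.1$ | Limit in Theorem 3 |
|---|---|---|---|
| 0.9 | 21.9 | 3.8 | 3.5 |
| 0.99 | 229 | 12.7 | 11.5 |
| 0.9999 | 23 025 | 128 | 115 |

These counts compare iterations. A step with $\lambda_i>0$ requires a new linear solve, as in PI, and costs more than a VI step.

## VI. Conclusion

No constant positive parameter frees λ-PI from a condition on its initialization. Redrawing the parameter at each step does so for generic plants of every dimension, without any stability test. Mixing the arcsine law with occasional VI steps gives a square-root acceleration over VI. Its exponent can be made arbitrarily close to the best possible for periodic or stationary ergodic schedules on scalar plants.

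Repeated closed-loop poles, the endpoint $p=0$, and bounds on the transient remain open.

## Appendix

*Proof of Lemma 5:* All constants below are independent of the small radius $\delta$.

*1) Linearization.* Index the coordinates by $a=(j,l)$ with $j\le l$. Let $1/t_a$ be the product of the two corresponding eigenvalues of $A^\circ$, and put $m_a=m_{t_a}(\lambda)$. Each $t_a$ has the form $\mu_j\mu_l$, $1/(\mu_j\mu_l)$, or a ratio of two different $\mu$'s. Thus $t_a\ne0,1$.

Let $\mathcal L_E(M)=A_P^\top MA_P$ and $\mathcal T_E=(I-\lambda\mathcal L_E)^{-1}\mathcal L_E$. By (2),
$$E'=\mathcal T_E[(1-\lambda)E+EG^\circ E].$$
The operator $(1-\lambda)\mathcal T_0$ multiplies coordinate $a$ by $m_a$. Also,
$$\mathcal T_E-\mathcal T_{\tilde E}=(I-\lambda\mathcal L_E)^{-1}(\mathcal L_E-\mathcal L_{\tilde E})(I-\lambda\mathcal L_{\tilde E})^{-1}.$$
Consequently, for small $E$ and $\tilde E$, the differences $D=E-\tilde E$ and $D'=E'-\tilde E'$ satisfy
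$$|D'_a-m_aD_a|\le\Xi\,(\|E\|+\|\tilde E\|)\,\|D\|,\tag{15}$$
where
$$\Xi=C\Big(1+\sum_{Z\in\{0,E,\tilde E\}}\|(I-\lambda\mathcal L_Z)^{-1}\|\Big)^2 .$$

By Cramer's rule, each resolvent norm is at most $C\prod_\omega|1-\lambda\omega|^{-1}$, the product being over the $d$ eigenvalues of $\mathcal L_Z$. The arcsine density belongs to $L^{3/2}$, so Hölder's inequality bounds $\mathbb E|1-\lambda\omega|^{-1/4}$ uniformly in $\omega\in\mathbb C$. A second use of Hölder's inequality gives, with $\beta=1/(8d)$,
$$\mathbb E\big[\Xi^\beta+|m_a|^\beta+|m_a|^{-\beta}\big]\le C.\tag{16}$$
In particular, each step from the $\delta$-ball is a.s. defined.

Let $\mathcal U=\{a:\kappa(t_a)>0\}$. Pairing an unstable eigenvalue with its conjugate gives a $t_a\in(0,1)$, so $\mathcal U\ne\emptyset$ by Lemma 3. By differentiating moments at exponent zero, choose $\eta\in(0,\beta/2]$ such that
$$\mathbb E|m_b|^{-\eta}<1,\qquad \mathbb E|m_a/m_b|^\eta<1\qquad(b\in\mathcal U,\ a\notin\mathcal U).\tag{17}$$
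Then choose $\theta\in(0,\eta/4]$ such that $\mathbb E|m_a|^\theta<1$ whenever $\kappa(t_a)<0$.

If $\kappa(t_a)\ge0$, the strict Jensen inequality gives $\mathbb E|m_a|^\theta>1$. Indeed, $|m_a|$ is nonconstant because $t_a\ne1$.

*2) Occupation and overshoot.* Let $T$ be the first $i$ with $\|E_i\|>\delta$, and put
$$\Phi(E)=\sum_{\kappa(t_a)<0}|E_a|^\theta-\sum_{\kappa(t_a)\ge0}|E_a|^\theta .$$
Use (15) with $\tilde E=0$, (16), and subadditivity of $x^\theta$. For $\|E\|\le\delta$, they give
$$\mathbb E\,\Phi(E')\le\Phi(E)-c\|E\|^\theta,\qquad \mathbb E\|E'\|^{2\theta}\le C\|E\|^{2\theta}.\tag{18}$$
Let $S_q=\mathbb E\sum_{i<T\wedge q}\|E_i\|^\theta$. For every $L\ge1$, the two bounds in (18) yield
$$cS_q\le d\,\delta^\theta+d\,\mathbb E\|E_{T\wedge q}\|^\theta,\qquad \mathbb E\|E_{T\wedge q}\|^\theta\le(L\delta)^\theta+CL^{-\theta}S_q .$$
Take $L$ large, absorb the last term, and let $q\to\infty$. This gives
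$$\mathbb E\sum_{i<T}\|E_i\|^\theta\le C\delta^\theta.\tag{19}$$
Markov's inequality, (18), and (19) now give, for every $L\ge1$,
$$\Pr(T<\infty,\ \|E_T\|>L\delta)\le CL^{-2\theta}.$$
Fix $L$ so that this probability is at most $1/4$.

*3) Two nearby orbits rarely both stay.* Drive two orbits $E_i$ and $\tilde E_i$ in the ball by the same parameters. Suppose their initial difference $D_0\ne0$ has all its nonzero coordinates in $\mathcal U$. Real symmetric matrices of this kind exist because $\mathcal U$ is closed under conjugation. Put
$$\varepsilon_i=\|E_i\|+\|\tilde E_i\|,\qquad g_i=\max_{b\in\mathcal U}|(D_i)_b|,\qquad y_i=\sum_{a\notin\mathcal U}\Big(\frac{|(D_i)_a|}{g_i}\Big)^\eta .$$
Thus $y_0=0$. Call step $i$ *regular* if $\Xi\le\varepsilon_i^{-1/2}$ and $\min_a|m_a|\ge\varepsilon_i^{1/4}$. By (16), an irregular step has conditional probability at most $C\varepsilon_i^{\beta/4}\le C\varepsilon_i^\theta$.

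Suppose $y_i\le1$, so that $\|D_i\|=g_i$. Let $b$ attain the maximum defining $g_i$. On a regular step, (15) gives
$$g_{i+1}\ge(1-\varepsilon_i^{1/4})|m_b|\,g_i,\qquad
\frac{|(D_{i+1})_a|}{g_{i+1}}\le\frac{|m_a/m_b|\,|(D_i)_a|/g_i+\varepsilon_i^{1/4}}{1-\varepsilon_i^{1/4}}.$$
For small $\delta$, (17) therefore yields a constant $c_0<1$ such that, conditionally on the past,
$$\mathbb E[y_{i+1};\text{regular}]\le y_i+C\varepsilon_i^\theta,\qquad
\mathbb E[g_{i+1}^{-\eta};\text{regular}]\le c_0\,g_i^{-\eta}.\tag{20}$$

Stop when an orbit leaves the ball, a step is irregular, or $y_i>1$. Apply (19) to both orbits and sum the first bound in (20). The last two causes of stopping then have total probability at most $C\delta^\theta$.

Before stopping, $g_i\le2\delta$. By the second bound in (20), the probability of surviving $i$ steps is at most $c_0^i(2\delta/g_0)^\eta$, which tends to zero. Hence both orbits stay in the ball forever with probability at most $C\delta^\theta\le1/4$.

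*4) Passage to one orbit.* Let $\chi(E)$ be the random indicator that the orbit from $E$ stays in the ball forever, with $\chi=0$ outside the ball. Part 3) gives
$$\mathbb E[\chi(E)\chi(E+\xi D_0)]\le1/4\qquad\text{for all }E\text{ and all }\xi\neq0 .$$
Translations are continuous in $L^1$. Letting $\xi\to0$ and using dominated convergence gives $\mathbb E\chi(E)\le1/4$ for a.e. $E$.

Together with Part 2), this shows that $T<\infty$ and $\|E_T\|\le L\delta$ with probability at least $1/2$. For $j,l\notin\mathcal I$, (9) gives
$$|(E_T)_{jl}|\le(s+2C\delta)\|E_T\|<\|E_T\|.$$
The largest coordinate of $E_T$ therefore has an index in $\mathcal I$, and $P^\circ+E_T\in\mathcal C_\delta$. ■

*Proof of Theorem 2, Case 2):* Under Assumption 1, let $E_0=P_0-P^*$. The matrix $I+WE_0=W(P_0-P^-)$ is invertible by Lemma 2. Put $Z=E_0(I+WE_0)^{-1}$, and let $v_j$ be the eigenvectors of $A_*$. In addition to Assumption 1, impose the conditions
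$$\mu_j\mu_l\ \ (j\le l)\text{ are distinct},\qquad v_j^\top Zv_l\ne0\ \text{ for all }j,l.\tag{21}$$

First, these conditions hold for a.e. plant. Almost every plant is controllable. Such plants are parametrized by $(A_*,B,H_*,P^*)$ through the smooth formulas
$$R=H_*-B^\top P^*B,\qquad A=(I+BR^{-1}B^\top P^*)A_*,\qquad Q=P^*-A^\top P^*A_* .$$
Assumption 1 and the first part of (21) exclude a proper algebraic set of pairs $(A_*,B)$. For fixed $(A_*,B,H_*)$, the map $P^*\mapsto Z$ is birational. The second part of (21) therefore excludes a null set of $P^*$.

Next, take $q$ VI steps from $P_0$. These are defined because $P_0\succeq0$. By (3) and induction,
$$\mathcal R^q(P_0)-P^*=(A_*^q)^\top Z_qA_*^q,\qquad Z_q=E_0\Big(I+\sum_{j<q}A_*^jG_*(A_*^j)^\top E_0\Big)^{-1}\to Z .$$
The substitution $E=(A_*^q)^\top\tilde EA_*^q$ turns (2), centered at $P^*$, into the same equation with $G_*$ replaced by $A_*^qG_*(A_*^q)^\top$. This matrix tends to zero.

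Take $d$ further steps, with parameters $\xi_1,\dots,\xi_d$. As $q\to\infty$, the resulting $\tilde E$ converges in $C^1([0,1]^d)$ to the map with coordinates
$$Z_a\prod_{k=1}^d\frac{1-\xi_k}{t_a-\xi_k},\qquad Z_a=v_j^\top Zv_l,\quad t_a=\frac1{\mu_j\mu_l},\quad a=(j,l).$$
At distinct $\xi_k\in(0,1)$, the Jacobian of this map is the Cauchy matrix $[1/(t_a-\xi_k)]$ up to nonzero row and column factors. It is invertible by (21). Hence the actual Jacobian is invertible there for all $q\ge q_0$, for some $q_0$.

Almost surely there is a first $q\ge q_0$ for which $\lambda_q,\dots,\lambda_{q+d-1}$ are all nonzero. Condition on which of $\lambda_0,\dots,\lambda_{q+d-1}$ vanish. Then $P_{q+d}$ is a rational function of the remaining parameters, which have a joint density.

Setting those before time $q$ to zero exhibits a point at which all steps are defined and the Jacobian has rank $d$. The same therefore holds at a.e. point. Thus $P_{q+d}$ is a.s. defined and has a density on $\mathbb S$. Case 1), applied at the stopping time $q+d$, gives the result. ■

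## References

[1] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, no. 4, pp. 382–384, 1971.

[2] P. Lancaster and L. Rodman, *Algebraic Riccati Equations*. Oxford, U.K.: Clarendon Press, 1995.

[3] D. P. Bertsekas and S. Ioffe, "Temporal differences-based policy iteration and applications in neuro-dynamic programming," MIT, Rep. LIDS-P-2349, 1996.

[4] Y. Yang, B. Kiumarsi, H. Modares, and C. Xu, "Model-free λ-policy iteration for discrete-time linear quadratic regulation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 34, no. 2, pp. 635–649, 2023.

[5] H. Jiang, B. Zhou, and G.-R. Duan, "Modified λ-policy iteration based adaptive dynamic programming for unknown discrete-time linear systems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 35, 2024.

[6] A. Lamperski, "Computing stabilizing linear controllers via policy iteration," in *Proc. IEEE Conf. Decis. Control*, 2020.

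[7] "Inexact policy iteration for the undiscounted LQR: Explicit constants, error floors, and a certified value-to-policy switching rule," arXiv:2612.16097, 2026.

[8] J. Wu and Y. Zhu, "Data-driven policy iteration without an initial stabilizing policy: A finite-horizon bootstrap method," arXiv:2609.17191, 2026.

[9] D. P. Bertsekas, *Abstract Dynamic Programming*, 2nd ed. Belmont, MA, USA: Athena Scientific, 2018.

[10] Y. Li, K. H. Johansson, and J. Mårtensson, "Lambda-policy iteration with randomization for contractive models with infinite policies: Well-posedness and convergence," in *Proc. Learning for Dynamics and Control*, 2020.

[11] H. Sumi, "Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods," *Commun. Math. Phys.*, vol. 384, 2021.

[12] Z. Kalousek, "Steepest descent method with random step lengths," *Found. Comput. Math.*, vol. 17, 2017.

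[13] J. M. Altschuler and P. A. Parrilo, "Acceleration by random stepsizes: Hedging, equalization, and the arcsine stepsize schedule," arXiv:2412.05790, 2024.

[14] M. A. Shayman, "Phase portrait of the matrix Riccati equation," *SIAM J. Control Optim.*, vol. 24, no. 1, pp. 1–65, 1986.

[15] T. Ransford, *Potential Theory in the Complex Plane*. Cambridge, U.K.: Cambridge Univ. Press, 1995.

[16] S. J. Bradtke, B. E. Ydstie, and A. G. Barto, "Adaptive linear quadratic control using policy iteration," in *Proc. Amer. Control Conf.*, 1994.
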